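\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Hellinger distances and Bayesian inference for max-stable distributions in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a $k$-dimensional max-stable distribution is a sum over all partitions of its components, and its theory has mostly been developed for fixed $k$ and smooth densities. We show that, for Fr\'echet margins of index one, max-stability alone controls this likelihood uniformly in $k$. If a perturbation of the exponent measure has Fisher information at most $1/36$, the likelihood ratio is linear in the perturbation up to a quadratic error with an absolute constant. It follows that the squared Hellinger distance between any two such distributions is equivalent, up to absolute constants, to the minimum of one and a single Fisher information, taken at the average of their exponent measures. No density is required. For processes on a countable index set, the same quantity decides whether their proper max-mixtures are equivalent or singular. We express it through censored exponent measures, up to factors that are at most polynomial in $k$. Finally, we prove a Bernstein--von Mises theorem and a Laplace formula for Bayes factors, for $N\to\infty$ replicates and arbitrary dimension $k_N$. They hold at an interior point of any model whose exponent measure is affine on a fixed bounded convex parameter set, under a fixed regular prior, as soon as $N$ times the smallest eigenvalue of the Fisher information diverges.
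\end{abstract}

\section{Introduction}\label{sec:intro}

Annual maxima of rainfall, temperature or river flow are recorded on networks whose size often exceeds the number of years of observation. The standard models for such data are max-stable. After a marginal transformation, a max-stable vector $Z=(Z_1,\dots,Z_k)$ has distribution function $\exp\{-V(z)\}$, where $V$ is determined by an exponent measure $\Lambda$. If a density exists, it equals
\begin{equation}\label{eq:llh}
 L(z)=\exp\{-V(z)\}\sum_{\tau\in\mathscr P_k}\ \prod_{B\in\tau}\omega(B,z),\qquad \omega(B,z)=-\partial_BV(z),
\end{equation}
where $\mathscr P_k$ is the set of partitions of $\{1,\dots,k\}$. The size of this sum has motivated composite likelihoods \citep{PRS10} and the use of occurrence times \citep{ST05}.

\citet{thi2016} and \citet{DEO17a} keep the full likelihood. They treat the partition as a latent variable and update it with the Gibbs sampler of \citet{DEMR13}; see \citet{HDRG19} for a related EM algorithm. \citet{DEO17a} prove asymptotic normality of the posterior median in four parametric families, and they propose Bayes factors for model comparison. Their theory rests on the differentiability conditions of \citet{DEO17b}. It requires densities and keeps $k$ fixed, whereas the method is meant for large $k$.

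The obstacle to a general theory is that \eqref{eq:llh} contains a polynomial of degree $k$ in $\Lambda$. It is not clear how far apart two max-stable distributions are, given their exponent measures, nor on what neighborhood a score expansion is accurate. \citet{PR22} relate max-stable densities to angular measures in order to prove posterior consistency in fixed dimension. \citet{has2025} bounds Kolmogorov and Wasserstein distances, which do not determine the sample size needed for a test. Hellinger distances between the underlying Poisson processes are explicit \citep{liese75}, but they give upper bounds only, since most points are hidden by the maximum.

For centered Gaussian laws these questions have a classical answer. A single Hilbert--Schmidt norm decides between equivalence and singularity \citep{fel58,haj58}, and it gives the statistical distance up to constants that are free of the dimension \citep{DMR18}. In this paper we prove a counterpart for all max-stable laws with Fr\'echet margins of index one. Let $\|\Delta\|_\Lambda^2$ be the Fisher information of $s\mapsto P_{\Lambda+s\Delta}$ at $s=0$, where $P_\Lambda$ is the law with exponent measure $\Lambda$. We show that
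\begin{equation}\label{eq:main-intro}
 \tfrac1{112}\min(1,D)\le \dH(P_{\Lambda_0},P_{\Lambda_1})\le 5\min(1,D),\qquad D=\|\Lambda_1-\Lambda_0\|_{(\Lambda_0+\Lambda_1)/2},
\end{equation}
for every $k$ and every pair of exponent measures with non-degenerate margins. We also show that $1-\dTV(P_{\Lambda_0},P_{\Lambda_1})\le4000/D$. Both statements follow from an expansion of the likelihood ratio in $L^2$ whose radius of validity and error constant are absolute.

These bounds give an asymptotic theory in which the dimension plays no role. Consider a model whose exponent measure is affine in a fixed number of parameters, such as the weights of a max-mixture of given spatial processes. At an interior point of a bounded convex parameter set, we prove the Bernstein--von Mises theorem for any sequence of dimensions $k_N$. The only further condition on the model is that $N\lambda_{\min}(I_N)\to\infty$, where $I_N$ is the Fisher information matrix of one replicate. This condition cannot be dropped. No smoothness, mixing or sparsity of the components is assumed. For models that are not affine we obtain local asymptotic normality under a curvature condition on the exponent measure.

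The proofs combine familiar tools. Derivatives with respect to a Poisson intensity are as in \citet{MZ00} and \citet{last14}, and the contraction of Fisher information under convolution goes back to \citet{stam59}. Bounding a $j$th derivative by splitting a semigroup into $j$ factors is standard for analytic semigroups \citep[Chapter~2]{pazy83}. The binomial decomposition in the proof of Theorem~\ref{thm:hell} is in the spirit of the Mineka coupling \citep{lind92}. What makes these tools effective here is that max-stability leaves statistical distances unchanged when all exponent measures are divided by the same number.

Section~\ref{sec:metho} introduces the information norm. Section~\ref{sec:free} contains the expansion, the distance bounds and an evaluation of the norm in terms of the exponent measure. Section~\ref{sec:asymp} develops the asymptotic theory, and Section~\ref{sec:examples} gives examples. Bayesian model comparison is treated in Section~\ref{sec:bayes}, and Section~\ref{sec:disc} discusses the limits of the results.

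\section{Methodology}\label{sec:metho}

Section~\ref{subsec:maxstab} fixes notation for max-stable distributions and their perturbations. Section~\ref{subsec:norm} collects the properties of the Fisher information that we need.

\subsection{Max-stable distributions and their perturbations}\label{subsec:maxstab}

Let $E=[0,\infty)^k\setminus\{0\}$. Maxima and inequalities between vectors are componentwise. An \emph{exponent measure} is a Borel measure $\Lambda$ on $E$ such that $\Lambda(tA)=t^{-1}\Lambda(A)$ for $t>0$, and $V_\Lambda(z)=\Lambda(E\setminus[0,z])$ is finite for $z\in(0,\infty)^k$. The law $P_\Lambda$ has distribution function $\exp(-V_\Lambda)$. It is the law of the maximum $Z$ of a Poisson process with intensity $\Lambda$ \citep[Chapter~5]{res87}. We call $\Lambda$ \emph{proper} if $c_i=\Lambda\{y:y_i>1\}>0$ for all $i$. Then $Z_i$ is Fr\'echet with scale $c_i$. A \emph{direction} $\Delta$ is a difference of two exponent measures, and $V_\Delta$ is defined by linearity.

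For finite signed measures $\mu,\mu'$ on $[0,\infty)^k$, let $\mu*\mu'$ be the image of $\mu\otimes\mu'$ under $(z,z')\mapsto z\vee z'$. Its distribution function is the product of those of $\mu$ and $\mu'$. A finite signed measure is determined by its distribution function on $(0,\infty)^k$, and all identities between measures below are checked in this way. In particular,
\begin{equation}\label{eq:stab}
 P_\Lambda*P_{\Lambda'}=P_{\Lambda+\Lambda'},\qquad\qquad tZ\sim P_{t\Lambda}\quad\text{if } Z\sim P_\Lambda .
\end{equation}

For a proper $\Lambda$ and a direction $\Delta$, put
\begin{equation}\label{eq:dot}
 \dot P_{\Lambda,\Delta}=\int_E(\delta_y*P_\Lambda-P_\Lambda)\,\Delta(\dd y).
\end{equation}
The integrand has total variation mass at most $2\mathbb P(y\not\le Z)\le2\sum_ie^{-c_i/y_i}$. This is $|\Delta|$-integrable because $\int_0^\infty e^{-c/y}y^{-2}\dd y<\infty$. Hence $\dot P_{\Lambda,\Delta}$ is a finite signed measure of total mass zero, with distribution function $-V_\Delta\exp(-V_\Lambda)$.

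\subsection{The information norm}\label{subsec:norm}

For a finite signed measure $\mu$ and a probability measure $P$, let
\[
 \|\mu\|_P=\sup\Big\{\int\varphi\,\dd\mu:\ \varphi\text{ bounded and measurable},\ \int\varphi^2\dd P\le1\Big\}.
\]
This is the $L^2(P)$ norm of $\dd\mu/\dd P$ if $\mu\ll P$, and it is infinite otherwise. By Jensen's inequality, it does not increase when the same Markov kernel is applied to $\mu$ and $P$. Applying this to product measures gives
\begin{equation}\label{eq:tensor}
 \|\mu*\mu'\|_{P*P'}\le\|\mu\|_P\,\|\mu'\|_{P'}.
\end{equation}
Also, $\|\mu\|_{P'}\le\sqrt K\,\|\mu\|_P$ if $P\le KP'$.

We write $\dH^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$ and $\dTV(P,Q)=\sup_A|P(A)-Q(A)|$. Recall that $\dTV(P,Q)\le\dH(P,Q)\le\|Q-P\|_P$. Recall also that $\dH^2$ is convex, is subadditive over products, and contracts under Markov kernels.

The \emph{information norm} of a direction $\Delta$ at a proper $\Lambda$ is
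\[
 \|\Delta\|_\Lambda=\|\dot P_{\Lambda,\Delta}\|_{P_\Lambda}\in[0,\infty].
\]
If it is finite, the \emph{score} is $S_\Delta=\dd\dot P_{\Lambda,\Delta}/\dd P_\Lambda$. The score is centered and linear in $\Delta$.

\begin{lemma}\label{lem:norm}
Let $\Lambda$ be proper, let $\Delta$ be a direction and let $t>0$.
\begin{itemize}
\item[(i)] $\|\Delta\|_{t\Lambda}=\|\Delta\|_\Lambda/t$.
\item[(ii)] If $\Lambda'\ge t\Lambda$ is an exponent measure, then $\|\Delta\|_{\Lambda'}\le\|\Delta\|_\Lambda/t$.
\item[(iii)] If $|\Delta|\le K\Lambda$ for some $K<\infty$, then $\|\Delta\|_\Lambda<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The bijection $z\mapsto tz$ maps $P_\Lambda$ to $P_{t\Lambda}$ and $\dot P_{\Lambda,\Delta}$ to $t\dot P_{t\Lambda,\Delta}$, which proves (i). Part (ii) follows from (i) and \eqref{eq:tensor}, since $\dot P_{\Lambda',\Delta}=\dot P_{t\Lambda,\Delta}*P_{\Lambda'-t\Lambda}$.

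For (iii), write $\Delta=g\Lambda$ with $|g|\le K$. Call a point of the Poisson process extremal if it is not below the maximum of the other points. There are at most $k$ such points. Only points $y\not\le Z$ contribute to \eqref{eq:dot}, and the Mecke formula \citep[Theorem~4.1]{LP17} gives
\[
 S_\Delta(Z)=\E\Big[\sum_{y\text{ extremal}}g(y)\,\Big|\,Z\Big]-V_\Delta(Z).
\]
Hence $|S_\Delta(Z)|\le K(k+\sum_ic_i/Z_i)$, and each $c_i/Z_i$ is standard exponential.
\end{proof}

\begin{remark}
Suppose that the density \eqref{eq:llh} exists and $|\Delta|\le K\Lambda$, and let $\omega_\Delta=-\partial_BV_\Delta$. Then $S_\Delta(z)+V_\Delta(z)$ is the mean of $\sum_{B\in\tau}\omega_\Delta(B,z)/\omega(B,z)$ under the conditional law of the partition $\tau$ given $z$. This is the law targeted by the Gibbs sampler in \citet{DEO17a}.
\end{remark}

\section{Dimension-free bounds}\label{sec:free}

We first expand the likelihood ratio and then deduce \eqref{eq:main-intro}. The last subsection expresses the information norm through the exponent measure.

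\subsection{Linearization of the likelihood}

\begin{theorem}\label{thm:lin}
Let $\Lambda$ be proper and let $\Delta$ be a direction such that $\Lambda+\Delta$ is an exponent measure and $\|\Delta\|_\Lambda\le1/6$. Then $P_{\Lambda+\Delta}\ll P_\Lambda$, and
\[
 \frac{\dd P_{\Lambda+\Delta}}{\dd P_\Lambda}=1+S_\Delta+R,\qquad \int R\,\dd P_\Lambda=0,\qquad\|R\|_{L^2(P_\Lambda)}\le4\|\Delta\|_\Lambda^2 .
\]
\end{theorem}

\begin{remark}
Applied to $s\Delta$ with $s\downarrow0$, the theorem shows that $\|\Delta\|_\Lambda^2$ is the Fisher information in the usual sense. Some smallness condition is needed. For $k=1$ and $\Delta=-\Lambda/2$, the norm is $1/2$ and the likelihood ratio is not square integrable.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Put $x=\|\Delta\|_\Lambda$. Let $\mu_0=P_\Lambda$ and, for $j\ge1$, let $\mu_j=(\dot P_{\Lambda/j,\Delta})^{*j}$. The distribution function of $\mu_j$ is $(-V_\Delta)^j\exp(-V_\Lambda)$. Since $P_\Lambda=(P_{\Lambda/j})^{*j}$, inequality \eqref{eq:tensor} and Lemma~\ref{lem:norm}(i) give
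\[
 \|\mu_j\|_{P_\Lambda}\le\|\Delta\|_{\Lambda/j}^{\,j}=(jx)^j .
\]
The numbers $a_j=j^j/j!$ satisfy $a_2=2$ and $a_{j+1}\le ea_j$. Therefore
\[
 \sum_{j\ge2}\frac{\|\mu_j\|_{P_\Lambda}}{j!}\le\frac{2x^2}{1-ex}\le4x^2 .
\]
Thus the densities of $\sum_{j\ge0}\mu_j/j!$ converge in $L^2(P_\Lambda)$. The limit has distribution function $\exp(-V_\Lambda-V_\Delta)$, so it equals $P_{\Lambda+\Delta}$. The terms $j=0,1$ have densities $1$ and $S_\Delta$. The remainder is centered because both laws have mass one.
\end{proof}

A likelihood ratio is non-negative. Together with Theorem~\ref{thm:lin}, this controls the tails of the score through the following observation.

\begin{lemma}\label{lem:pos}
If random variables $u,R_+,R_-$ satisfy $1+u+R_+\ge0$ and $1-u+R_-\ge0$, then
\[
 \E[u^2;\,|u|>2]\le4\E R_+^2+4\E R_-^2 .
\]
\end{lemma}

\begin{proof}
On $\{u<-2\}$ we have $R_+\ge|u|-1\ge|u|/2$. The same holds for $R_-$ on $\{u>2\}$.
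\end{proof}

\subsection{Hellinger distance, equivalence and singularity}

For proper exponent measures $\Lambda_0,\Lambda_1$ and $s\in[0,1]$, put $\Lambda_s=(1-s)\Lambda_0+s\Lambda_1$ and $P_s=P_{\Lambda_s}$. Thus $P_s$ is the law of the max-mixture $(1-s)Z^0\vee sZ^1$ of independent vectors $Z^0\sim P_0$ and $Z^1\sim P_1$. Define
\[
 D=D(\Lambda_0,\Lambda_1)=\|\Lambda_1-\Lambda_0\|_{\Lambda_{1/2}} .
\]
This is finite by Lemma~\ref{lem:norm}(iii), because $|\Lambda_1-\Lambda_0|\le2\Lambda_{1/2}$.

\begin{theorem}\label{thm:hell}
For every $k$ and all proper exponent measures $\Lambda_0,\Lambda_1$,
\begin{align}
 \tfrac1{112}\min(1,D)\le\dH(P_0,P_1)&\le5\min(1,D),\label{eq:hell}\\
 1-\dTV(P_0,P_1)&\le4000/D.\label{eq:overlap}
\end{align}
\end{theorem}

\begin{remark}
The number of replicates needed to test one law against another with a fixed small error is of order $\dH^{-2}$. For max-stable laws it is therefore of order $\max(1,D^{-2})$, in every dimension. We have not optimized the constants.
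\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hell}]
Let $\Delta=\Lambda_1-\Lambda_0$. If $D\le1/3$, Theorem~\ref{thm:lin} at $\Lambda_{1/2}$ with the directions $\pm\Delta/2$ gives $\dH(P_i,P_{1/2})\le D/2+D^2\le D$ for $i=0,1$. If $D>1/3$, we use $\dH\le\sqrt2$. This proves the upper bound in \eqref{eq:hell}.

For the other two bounds we may assume $D>0$. We first show that
\begin{equation}\label{eq:local}
 \dH(P_{1/2+\delta},P_{1/2})\ge\delta D/7\qquad\text{if }0<\delta\le1/2\text{ and }\delta D\le1/16 .
\end{equation}
Put $y=\delta D$ and $u=\delta S_\Delta$, and take expectations under $P_{1/2}$. By Theorem~\ref{thm:lin}, the densities of $P_{1/2\pm\delta}$ are $1\pm u+R_\pm$, with $\|R_\pm\|_2\le4y^2\le y/4$. Lemma~\ref{lem:pos} yields
\[
 \E\min(|u|,2)^2\ge y^2-128y^4\ge y^2/2 .
\]
For $f\ge0$ we have $|\sqrt f-1|\ge\min(|f-1|,2)/3$. By the triangle inequality in $L^2$,
\[
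 \dH(P_{1/2+\delta},P_{1/2})\ge\tfrac13\big(\|\min(|u|,2)\|_2-\|R_+\|_2\big)\ge\tfrac13\big(y/\sqrt2-y/4\big)\ge y/7,
\]
which is \eqref{eq:local}.

Now $P_{1/2}$ and $P_{1/2+\delta}$ are the convolutions of $P_{\delta\Lambda_0}$ and $P_{\delta\Lambda_1}$, respectively, with the same law $P_{\Lambda_{1/2}-\delta\Lambda_0}$. By contraction and \eqref{eq:stab},
\[
 \dH(P_{1/2+\delta},P_{1/2})\le\dH(P_{\delta\Lambda_0},P_{\delta\Lambda_1})=\dH(P_0,P_1).
\]
The choice $\delta=\min\{1/2,1/(16D)\}$ in \eqref{eq:local} gives the lower bound in \eqref{eq:hell}.

For \eqref{eq:overlap}, put $a=1-\dTV(P_0,P_1)$. We may assume $D\ge1$ and $a>0$, and then $a<1$ by \eqref{eq:hell}. Let $n=\lceil8D\rceil$ and $\delta=1/(2n)$, so that $1/18\le\delta D\le1/16$. Scaling preserves total variation distances. Hence there are probability measures $Q,Q_0,Q_1$ with
\[
 P_{\delta\Lambda_0}=aQ+(1-a)Q_0,\qquad P_{\delta\Lambda_1}=aQ+(1-a)Q_1 .
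\]
The law $P_{1/2}$ is the convolution of $n$ copies of each of these two laws. The law $P_{1/2+\delta}$ uses $n-1$ copies of the first and $n+1$ copies of the second. Both are therefore mixtures of
\[
 Q_0^{*n_0}*Q_1^{*n_1}*Q^{*(2n-n_0-n_1)},
\]
with $(n_0,n_1)$ distributed as $b_n\otimes b_n$ and as $b_{n-1}\otimes b_{n+1}$, respectively. Here $b_m$ is the binomial law with parameters $m$ and $1-a$. Since $b_{m-1}(j)/b_m(j)=(m-j)/(ma)$, we have
\[
 \dH^2(b_{m-1},b_m)\le\|b_{m-1}-b_m\|_{b_m}^2=\frac{1-a}{ma}.
\]
Thus $\dH^2(P_{1/2+\delta},P_{1/2})\le2/(na)$. By \eqref{eq:local}, the left-hand side is at least $126^{-2}$. So $a\le2\cdot126^2/n\le4000/D$.
\end{proof}

Since the constants do not depend on $k$, the theorem extends to processes. Let $Z^0$ and $Z^1$ be independent max-stable processes indexed by $\mathbb N$, with proper finite-dimensional exponent measures. Let $P_s$ be the law of $(1-s)Z^0\vee sZ^1$, and let $D_k$ be the value of $D$ for the first $k$ coordinates. Projections contract the information norm, so $D_k$ increases to a limit $D\in[0,\infty]$.

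\begin{corollary}\label{cor:dich}
In this setting, \eqref{eq:hell} and \eqref{eq:overlap} remain valid, and the following dichotomy holds.
\begin{itemize}
\item[(i)] If $D<\infty$, the laws $P_s$, $0<s<1$, are all equivalent.
\item[(ii)] If $D=\infty$, the laws $P_s$, $0\le s\le1$, are pairwise singular.
\end{itemize}
If moreover $K^{-1}\Lambda_0\le\Lambda_1\le K\Lambda_0$ for all $k$, with $K$ independent of $k$, then $P_0$ and $P_1$ are equivalent when $D<\infty$.
\end{corollary}

\begin{proof}
By martingale convergence, the Hellinger and total variation distances are the limits of their finite-dimensional versions. This gives the first claim.

Suppose $D<\infty$. Since $\Lambda_s\ge2\min(s,1-s)\Lambda_{1/2}$, Lemma~\ref{lem:norm}(ii) gives $\|\Delta\|_{\Lambda_s}\le D/\{2\min(s,1-s)\}$ for all $k$. Let $s,s'$ be sufficiently close points of a compact subinterval of $(0,1)$. By Theorem~\ref{thm:lin}, the finite-dimensional densities of $P_{s'}$ with respect to $P_s$ form an $L^2$-bounded martingale. Hence $P_{s'}\ll P_s$, and chaining proves (i).

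For $s\neq s'$ we have $\Lambda_{1/2}\ge\frac12\Lambda_{(s+s')/2}$, so $D(\Lambda_s,\Lambda_{s'})\ge|s-s'|D_k/2$ in dimension $k$. Thus (ii) follows from \eqref{eq:overlap}.

Under the last assumption, $\Lambda_s$ is a proper exponent measure for $-\varepsilon\le s\le1+\varepsilon$, with $\varepsilon>0$ independent of $k$. We apply (i) to the pair $\Lambda_{-\varepsilon},\Lambda_{1+\varepsilon}$, for which $D$ is multiplied by $1+2\varepsilon$.
\end{proof}

\begin{remark}
The endpoints cannot be included in (i) in general. For a unit Fr\'echet variable $A$, the laws of $(A,A)$ and $(A,2A)$ are singular, although $D$ is finite.
\end{remark}

\subsection{The information in terms of the exponent measure}\label{subsec:cens}

Let $\Lambda$ have unit Fr\'echet margins; this can be arranged by rescaling the coordinates. With $\one=(1,\dots,1)$ and $Z\sim P_\Lambda$, put
\[
 \kappa=V_\Lambda(\one),\qquad\rho^2=\E\max_iZ_i^{-2}.
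\]
The extremal coefficient $\kappa$ lies in $[1,k]$. Since each $1/Z_i$ is standard exponential, $\sqrt2\le\rho\le C\log(2k)$.

Let $\Lambda^c$ and $\Delta^c$ be the images under the censoring map $y\mapsto y\vee\one$ of the restrictions of $\Lambda$ and $\Delta$ to $\{y\not\le\one\}$. These are finite measures. Let $P^c_t$ be the law of $tZ\vee\one$, and define
\[
 J(\Delta)=\|\Delta^c\|_{P^c_{1/\kappa}} .
\]
This quantity involves the perturbation only through a single censored point. Suppose that $\Lambda$ and $\Delta$ have densities on the faces of $E$, as in \citet{DEO17a}. Then
\begin{equation}\label{eq:J}
 J(\Delta)^2=\sum_{B\neq\emptyset}\int_{z_B>\one}\frac{\omega_\Delta(B,z)^2}{e^{-V_\Lambda(z)/\kappa}\sum_{\tau\in\mathscr P(B)}\kappa^{-|\tau|}\prod_{A\in\tau}\omega(A,z)}\,\dd z_B,
\end{equation}
where $z_i=1$ for $i\notin B$ and $\mathscr P(B)$ is the set of partitions of $B$.

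\begin{theorem}\label{thm:cens}
There is an absolute constant $C$ such that, for every $\Lambda$ with unit Fr\'echet margins and every direction $\Delta$,
\[
 \frac{J(\Delta)}{6\kappa}\le\|\Delta\|_\Lambda\le C\rho\,J(\Delta).
\]
In particular, for any two max-stable laws with unit Fr\'echet margins and absolute constants $c,C>0$,
\begin{equation}\label{eq:hellJ}
 c\min(1,J/\kappa)\le\dH(P_{\Lambda_0},P_{\Lambda_1})\le C\min(1,\rho J),
\end{equation}
where $J=J(\Lambda_1-\Lambda_0)$, $\kappa$ and $\rho$ are computed at $(\Lambda_0+\Lambda_1)/2$.
\end{theorem}

\begin{proof}
On $[1,\infty)^k$ the point mass $\delta_\one$ is the unit for $*$. With the probability measure $\nu=\Lambda^c/\kappa$,
\begin{equation}\label{eq:cp}
 P^c_t=e^{-t\kappa}\sum_{n\ge0}\frac{(t\kappa)^n}{n!}\,\nu^{*n}.
\end{equation}
Let $G=\Delta^c-V_\Delta(\one)\delta_\one$, which has distribution function $-V_\Delta$ on $[1,\infty)^k$. We have $P^c_{1/\kappa}\{\one\}=1/e$, and $|V_\Delta(\one)|\le J(\Delta)$ by the Cauchy--Schwarz inequality. Hence
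\[
 J(\Delta)\le\|G\|_{P^c_{1/\kappa}}\le2J(\Delta).
\]
The censored image of $\dot P_{t\Lambda,\Delta}$ is $G*P^c_t$. Put $i(t)=\|G*P_t^c\|_{P^c_t}$. Then $i(t)\le\|\Delta\|_\Lambda/t$ by contraction and Lemma~\ref{lem:norm}(i), and $i$ is non-increasing by \eqref{eq:tensor}.

\emph{Lower bound.} Formula \eqref{eq:cp} with $-t$ in place of $t$ defines a signed measure $P^c_{-t}$. It satisfies $P^c_t*P^c_{-t}=\delta_\one$ and $|P^c_{-t}|\le e^{2t\kappa}P^c_t$. Writing $G=(G*P^c_t)*P^c_{-t}$ and using \eqref{eq:tensor}, we obtain $\|G\|_{P^c_{2t}}\le e^{2t\kappa}i(t)$. The choice $t=1/(2\kappa)$ gives $J(\Delta)\le2e\kappa\|\Delta\|_\Lambda$.

\emph{Upper bound.} Let $s=2/\kappa$. Since $n!/(n-j)!\le j!\,2^n$, formula \eqref{eq:cp} shows that $P^c_{1/\kappa}*\nu^{*j}\le e\,j!\,P^c_s$. By \eqref{eq:tensor}, it follows that $\|G*\nu^{*j}\|_{P^c_s}\le2\sqrt{e\,j!}\,J(\Delta)$. Summing over $j$ in \eqref{eq:cp},
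\begin{equation}\label{eq:is}
 i(s)\le2e^{-3/2}\sum_{j\ge0}\frac{2^j}{\sqrt{j!}}\;J(\Delta)=C'J(\Delta).
\end{equation}
It remains to remove the censoring. Censor $\dot P_{s\Lambda,\Delta}$ and $P_{s\Lambda}$ at a level $m\le1$ instead of $1$. Scaling by $1/m$ shows that the resulting norm is $i(s/m)/m$, which is at most $i(s)/m$.

Let $Z\sim P_\Lambda$ and $m=\min(1,Z_1,\dots,Z_k)$. For bounded $\varphi$ and given $Z$, the function $z\mapsto\varphi(z\vee Z)$ depends on $z$ only through $z\vee m\one$. Since $\dot P_{(1+s)\Lambda,\Delta}=\dot P_{s\Lambda,\Delta}*P_\Lambda$, we get
\[
 \int\varphi\,\dd\dot P_{(1+s)\Lambda,\Delta}\le\E\Big[\frac{i(s)}m\Big\{\int\varphi(z\vee Z)^2P_{s\Lambda}(\dd z)\Big\}^{1/2}\Big]
 \le i(s)\,(1+\rho^2)^{1/2}\Big\{\int\varphi^2\dd P_{(1+s)\Lambda}\Big\}^{1/2}.
\]
By Lemma~\ref{lem:norm}(i), $s\le2$ and $\rho^2\ge2$, this gives
\begin{equation}\label{eq:uncens}
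 \|\Delta\|_\Lambda\le4\rho\,i(s).
\end{equation}
Together with \eqref{eq:is}, this is the upper bound. Finally, \eqref{eq:hellJ} follows from Theorem~\ref{thm:hell}.
\end{proof}

\begin{remark}
By scaling, the Fisher information of $Z$ censored at the level $\kappa/2$ is $s^2i(s)^2$. Inequality \eqref{eq:uncens} therefore shows that this censored likelihood retains at least the fraction $(2\kappa\rho)^{-2}$ of the full information, in every model and every direction. See \citet{HDG16} for a numerical comparison of such likelihoods in the logistic model.
\end{remark}

\section{Asymptotic results}\label{sec:asymp}

We now observe $N$ independent replicates $Z^{(1)},\dots,Z^{(N)}$ from $P_{\Lambda_{\theta_0}}$, where $\{\Lambda_\theta:\theta\in\Theta\}$ is a family of proper exponent measures and $\Theta\subset\R^p$. The number $p$, the set $\Theta$ and the point $\theta_0$ are fixed. The family and its dimension $k_N$ may depend on $N$ in an arbitrary way.

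Let $v\mapsto\Delta_v$ be a linear map from $\R^p$ to directions, which plays the role of the derivative of $\Lambda_\theta$ at $\theta_0$. Define the matrix $I_N$ by $v^\top I_Nv=\|\Delta_v\|^2_{\Lambda_{\theta_0}}$, and suppose that it is finite and positive definite. We use the coordinate $h=I_N^{1/2}(\theta-\theta_0)$ and write $\Lambda[h]=\Lambda_\theta$ and $\Delta[h]=\Delta_{\theta-\theta_0}$. Then $S_{\Delta[h]}=h^\top S$ for a centered random vector $S$ with identity covariance matrix. Put
\[
 W_N=N^{-1/2}\sum_{l=1}^NS(Z^{(l)}),\qquad L_N(t)=\prod_{l=1}^N\frac{\dd P_{\Lambda[t/\sqrt N]}}{\dd P_{\Lambda[0]}}(Z^{(l)}).
\]
The first result says that the passage from exponent measures to likelihoods adds only a bounded amount of curvature.

\begin{proposition}\label{prop:lan}
Suppose that there are $\gamma_N\ge1$ with $\gamma_N=o(\sqrt N)$ such that every $h$ with $|h|\le1/\gamma_N$ corresponds to a point of $\Theta$ and satisfies
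\begin{equation}\label{eq:curv}
 \|\Lambda[h]-\Lambda[0]-\Delta[h]\|_{\Lambda[0]}\le\gamma_N|h|^2 .
\end{equation}
Then $W_N\stackrel{d}{\longrightarrow}\mathcal N(0,\mathrm{Id})$. Moreover, for every $t\in\R^p$,
\[
 \log L_N(t)=t^\top W_N-|t|^2/2+o_{\mathbb P}(1),
\]
and $\E L_N(t)^2\le e^{4|t|^2}$ for large $N$.
\end{proposition}

\begin{proof}
For $|h|\le1/(12\gamma_N)$, the norm of $\Lambda[h]-\Lambda[0]$ is at most $2|h|\le1/6$. By Theorem~\ref{thm:lin} and \eqref{eq:curv}, the likelihood ratio of one replicate is $1+h^\top S+R_h$, with $\E R_h=0$ and $\|R_h\|_2\le17\gamma_N|h|^2$.

Let $v$ be a unit vector and $\varepsilon>0$. Lemma~\ref{lem:pos}, applied with $h=\pm2v/(\varepsilon\sqrt N)$, gives
\[
 \E\big[(v^\top S)^2;\,|v^\top S|>\varepsilon\sqrt N\big]\le C\gamma_N^2/(\varepsilon^2N)\longrightarrow0 .
\]
This is Lindeberg's condition. It yields the central limit theorem for $W_N$. It also yields $N^{-1}\sum_l\{v^\top S(Z^{(l)})\}^2\to1$ and $N^{-1/2}\max_l|S(Z^{(l)})|\to0$ in probability.

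For $h=t/\sqrt N$, both $\E\{\sum_lR_h(Z^{(l)})\}^2$ and $\E\sum_lR_h(Z^{(l)})^2$ are $O(\gamma_N^2/N)$. So the variables $u_l=(h^\top S+R_h)(Z^{(l)})$ satisfy
\[
 \sum_lu_l=t^\top W_N+o_{\mathbb P}(1),\qquad\sum_lu_l^2=|t|^2+o_{\mathbb P}(1),\qquad\max_l|u_l|=o_{\mathbb P}(1).
\]
Expanding $\sum_l\log(1+u_l)$ proves the second claim. Finally, $\E L_N(t)^2=(1+\E u_1^2)^N$, and $\E u_1^2\le4|t|^2/N$ for large $N$.
\end{proof}

For affine families we obtain a global result. Let $\Theta$ be open and convex, let $\theta\mapsto\Lambda_\theta$ be affine, and let $\Delta_v$ be its linear part. At each $\theta$ we have $\Lambda_\theta\pm\varepsilon\Delta_v\ge0$ for small $\varepsilon$. By Lemma~\ref{lem:norm}, the information is therefore finite and locally bounded. By Theorem~\ref{thm:lin}, the laws $P_{\Lambda_\theta}$ are equivalent and depend continuously on $\theta$ in total variation. Hence the posterior is well defined, whether or not the laws have Lebesgue densities.

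\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
Let $\Theta\subset\R^p$ be bounded, open and convex, and let $\theta_0\in\Theta$. Let $\pi_{\rm prior}$ be a bounded density on $\Theta$ that is continuous and positive at $\theta_0$. For each $N$, let $\theta\mapsto\Lambda_\theta$ be an affine family of proper exponent measures in any dimension $k_N$. If
\begin{equation}\label{eq:eig}
 N\lambda_{\min}(I_N)\longrightarrow\infty,
\end{equation}
then $W_N\stackrel{d}{\longrightarrow}\mathcal N(0,\mathrm{Id})$, and the posterior distribution satisfies
\begin{equation}\label{eq:bvm}
 \dTV\Big(\pi_{\rm post},\ \mathcal N\big(\theta_0+(NI_N)^{-1/2}W_N,\ (NI_N)^{-1}\big)\Big)\stackrel{\mathbb P}{\longrightarrow}0 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:laplace}
 \int_\Theta\prod_{l=1}^N\frac{\dd P_{\Lambda_\theta}}{\dd P_{\Lambda_{\theta_0}}}(Z^{(l)})\,\pi_{\rm prior}(\theta)\,\dd\theta
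 =\pi_{\rm prior}(\theta_0)\,\frac{(2\pi)^{p/2}\,e^{|W_N|^2/2}}{\det(NI_N)^{1/2}}\,\{1+o_{\mathbb P}(1)\}.
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq:bvm}, the posterior median $\hat\theta_j$ of each coordinate satisfies
\[
 \sqrt N(\hat\theta_j-\theta_{0,j})\big/(I_N^{-1})_{jj}^{1/2}\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\]
Equal-tailed credible intervals have asymptotically correct coverage, however fast $k_N$ grows.
\end{remark}

\begin{remark}
Condition \eqref{eq:eig} cannot be dropped. If it fails, there are unit vectors $v_N$ with $v_N^\top I_Nv_N=O(1/N)$ along a subsequence. By Theorem~\ref{thm:hell}, the laws with parameters $\theta_0\pm\varepsilon v_N$ are then at Hellinger distance $O(N^{-1/2})$ for fixed small $\varepsilon$. No sequence of tests separates them with vanishing errors.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Constants in this proof depend only on $p$, $\Theta$, $\theta_0$ and the prior. Let $\pi_N(t)$ be the prior density at $h=t/\sqrt N$ divided by $\pi_{\rm prior}(\theta_0)$, and set $\pi_N=L_N=0$ outside the parameter set. Both \eqref{eq:bvm} and \eqref{eq:laplace} follow from
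\begin{equation}\label{eq:L1}
 \int_{\R^p}\big|\pi_N(t)L_N(t)-e^{t^\top W_N-|t|^2/2}\big|\,\dd t\stackrel{\mathbb P}{\longrightarrow}0,
\end{equation}
because the second term integrates to $(2\pi)^{p/2}e^{|W_N|^2/2}\ge1$.

\emph{Bounded sets.} In the coordinate $h$, the parameter set contains a ball of radius $c\lambda_{\min}(I_N)^{1/2}$ around $0$. The left-hand side of \eqref{eq:curv} vanishes, so Proposition~\ref{prop:lan} applies by \eqref{eq:eig}. Also, $\pi_N$ is bounded and tends to $1$ pointwise. Fix $M$ and $M'$. For each $t$, the integrand in \eqref{eq:L1}, multiplied by the indicator of $\{|W_N|\le M'\}$, tends to zero in probability and is bounded in $L^2$ for large $N$. Its expectation thus tends to zero, and it is at most $C+e^{M'|t|}$. By dominated convergence and tightness of $W_N$, the integral over $\{|t|\le M\}$ tends to zero in probability.

It remains to show that
\begin{equation}\label{eq:tail}
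 \lim_{M\to\infty}\limsup_{N\to\infty}\ \E\min\Big\{1,\int_{|t|\ge M}L_N(t)\,\dd t\Big\}=0 .
\end{equation}

\emph{Contraction of the model.} Write $P=P_{\Lambda[0]}$. Apply to each replicate the Markov kernel $z\mapsto(z\vee Z')/2$, with an independent $Z'\sim P$. This kernel leaves $P$ invariant and maps $P_{\Lambda[h]}$ to $Q_h=P_{\Lambda[h/2]}$.

Since $\Theta$ is bounded and $\theta_0$ is interior, there is $K$ such that $\theta_0-(\theta-\theta_0)/K\in\Theta$ for all $\theta\in\Theta$. Hence $\Delta[h]\le K\Lambda[0]$, and
\[
 \tfrac12\Lambda[0]\le\Lambda[h/2]\le(1+K)\Lambda[0]
\]
for all $h$ in the parameter set. By Lemma~\ref{lem:norm}(ii), the information norms at all the measures $\Lambda[h/2]$ are comparable to the norm at $\Lambda[0]$. Theorem~\ref{thm:hell} now gives
\begin{equation}\label{eq:three}
 \dH(Q_h,Q_{h'})\le5|h-h'|,\qquad\dH(Q_h,P)\ge c_1\min(1,|h|),\qquad1-\dTV(Q_h,P)\le C/|h| .
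\end{equation}

\emph{Covering.} For $r=2^jM/\sqrt N$, $j\ge0$, divide the parameters with $r\le|h|<2r$ into at most $C(1+r)^{2p}$ cells of diameter at most $\eta=c_1\min(r,1/r)/10$. Fix a cell $A$ and a point $h\in A$. Let $\mathcal C$ be the Hellinger ball of radius $5\eta$ around $Q_h$. It contains $Q_{h'}$ for all $h'\in A$ and is closed under mixtures.

The affinity $\int\sqrt{\dd Q\,\dd P}$ equals $1-\dH^2(Q,P)/2$ and is at most $[2\{1-\dTV(Q,P)\}]^{1/2}$. By \eqref{eq:three}, for all $Q\in\mathcal C$ it is at most
\[
 \beta(r)=\min\big\{e^{-c\min(1,r^2)},\ Cr^{-1/2}\big\}.
\]
Consequently, any mixture of the products $Q_{h'}^{\otimes N}$, $h'\in A$, has affinity at most $\beta(r)^N$ with $P^{\otimes N}$. This is Le Cam's product inequality \citep[Appendix~D]{GvdV17}. It follows by conditioning on one replicate at a time, since every predictive law lies in $\mathcal C$.

The quantity $\E\min\{1,\int_{\sqrt NA}L_N(t)\dd t\}$ is the total mass of the minimum of the two measures $P^{\otimes N}$ and $\int_{\sqrt NA}P_{\Lambda[t/\sqrt N]}^{\otimes N}\dd t$. This mass can only increase under a Markov kernel. Using $\min(x,y)\le\sqrt{xy}$ after the kernel has been applied, we obtain
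\[
 \E\min\Big\{1,\int_{\sqrt NA}L_N(t)\,\dd t\Big\}\le\mathrm{vol}(\sqrt NA)^{1/2}\beta(r)^N\le C(\sqrt Nr)^{p/2}\beta(r)^N .
\]
Choose $r_0\ge2$ such that $\beta(r)\le r^{-1/4}$ for $r>r_0$. For $r\le r_0$ we have $\beta(r)\le e^{-c'r^2}$. Summing over all cells, the expectation in \eqref{eq:tail} is at most
\[
 C\sum_{j\ge0}(2^jM)^{p/2}e^{-c'4^jM^2}+CN^{p/4}\sum_{r>r_0}r^{5p/2-N/4},
\]
where the last sum runs over the dyadic values of $r$. The second term tends to zero as $N\to\infty$, and the first as $M\to\infty$. This proves \eqref{eq:tail}, and hence \eqref{eq:L1}.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the results on three classes of models. The proofs are given in Appendix~\ref{app:proofs}.

\subsection{Max-mixture models}\label{subsec:mix}

Let $X^{1},\dots,X^{p+1}$ be independent max-stable processes with unit Fr\'echet margins and given laws. For $\theta$ in the open simplex and $\theta_{p+1}=1-\theta_1-\dots-\theta_p$, put
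\begin{equation}\label{eq:mix}
 Z(x)=\max_{1\le j\le p+1}\theta_jX^{j}(x).
\end{equation}
At any finite set of sites, the exponent measure is affine in $\theta$. The components may be Brown--Resnick or extremal-$t$ processes. They may also be Smith or max-linear processes, whose finite-dimensional laws need not have densities. Let $\kappa_{x,x'}(\theta)$ be the extremal coefficient of the pair $(Z(x),Z(x'))$, which is an affine function of $\theta$.

\begin{proposition}\label{prop:mix}
In the model \eqref{eq:mix},
\[
 v^\top I_Nv\ge\tfrac14\max_{x,x'}\{v^\top\nabla\kappa_{x,x'}\}^2,
\]
where the maximum runs over pairs of observed sites. In particular, suppose that the pairwise extremal coefficients on some fixed finite set of sites identify $\theta$. Then \eqref{eq:eig} holds for every sequence of finite networks that contain this set.
\end{proposition}

\citet{DEO17a} use pairwise extremal coefficients to construct consistent tests, and verify differentiability separately. For max-mixtures, identification by these coefficients is enough for Theorem~\ref{thm:bvm}, whatever the number and position of the remaining sites.

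\subsection{The logistic model}\label{subsec:logistic}

In the notation of Section~\ref{subsec:cens}, let
\[
 I_{\rm exc}(\Delta)=\frac1\kappa\int\Big(\frac{\dd\Delta^c}{\dd\Lambda^c}\Big)^2\dd\Lambda^c,
\]
with the value $\infty$ if $\Delta^c\not\ll\Lambda^c$. This is the Fisher information of the censored Poisson likelihood for a sample that contains one threshold exceedance on average. It involves no sum over partitions.

\begin{proposition}\label{prop:log}
For every $\Lambda$ with unit Fr\'echet margins and every direction $\Delta$, we have $\|\Delta\|_\Lambda^2\le C\kappa^2\rho^2I_{\rm exc}(\Delta)$ with an absolute constant $C$. If $V_\Lambda(z)=(\sum_iz_i^{-1/\alpha})^\alpha$ with $\alpha\in(0,1)$, then also
\[
 \|\Delta\|_\Lambda^2\ge c_\alpha I_{\rm exc}(\Delta),
\]
where $c_\alpha>0$ depends neither on $k$ nor on $\Delta$.
\end{proposition}

Thus one vector of logistic maxima, without occurrence times, carries at least a fixed fraction of the information in one censored exceedance. This holds in every dimension and in every direction, including those that leave the logistic family. The first inequality can be used to bound the left-hand side of \eqref{eq:curv}.

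\subsection{Processes on a compact domain}\label{subsec:compact}

\begin{proposition}\label{prop:compact}
Let $Z^0$ and $Z^1$ be sample-continuous max-stable processes with unit Fr\'echet margins on a compact metric space. There are constants $c,C>0$, depending on the two processes only, such that at every finite set of sites
\[
 c\min(1,J)\le\dH(P_{\Lambda_0},P_{\Lambda_1})\le C\min(1,J),
\]
with $J$ as in \eqref{eq:hellJ}.
\end{proposition}

This covers Brown--Resnick processes with fractional variograms on a bounded region. For them, formula \eqref{eq:J} gives the order of the Hellinger distance however dense the network is.

\section{Applications in a Bayesian framework}\label{sec:bayes}

Formula \eqref{eq:laplace} describes the Bayes factor of two nested affine models in any dimension. Let $M_2$ be the model of Theorem~\ref{thm:bvm}, with prior density $\pi_2$. Let $M_1$ be the submodel $\Theta\cap(\theta_0+U)$, where $U$ is a linear subspace of dimension $q$ with $1\le q<p$. For instance, $M_1$ may require certain weights in \eqref{eq:mix} to be equal. Equip $M_1$ with a bounded prior density $\pi_1$ that is continuous and positive at $\theta_0$. Let $I_{N,U}$ be the matrix of the restriction of the quadratic form $I_N$ to $U$, in an orthonormal basis.

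\begin{corollary}\label{cor:bf}
Under the assumptions of Theorem~\ref{thm:bvm}, the Bayes factor of $M_1$ against $M_2$ satisfies
\[
 \log B_{1,2}=\frac{p-q}2\log\frac N{2\pi}+\frac12\log\frac{\det I_N}{\det I_{N,U}}+\log\frac{\pi_1(\theta_0)}{\pi_2(\theta_0)}-\frac{\xi_N}2,
\]
where $\xi_N\stackrel{d}{\longrightarrow}\chi^2_{p-q}$. In particular, $B_{1,2}\to\infty$ in probability.
\end{corollary}

\begin{proof}
Condition \eqref{eq:eig} passes to the submodel, so \eqref{eq:laplace} applies to both models. The standardized score of $M_1$ has the same length as the orthogonal projection of $W_N$ onto $I_N^{1/2}U$. Hence $\xi_N$ is, up to $o_{\mathbb P}(1)$, the squared length of a projection of $W_N$ of rank $p-q$. By compactness of the set of such projections, its limit law is $\chi^2_{p-q}$. Finally, interlacing of eigenvalues gives $\det I_N/\det I_{N,U}\ge\lambda_{\min}(I_N)^{p-q}$, so the sum of the first two terms diverges.
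\end{proof}

The determinant term is constant when the network is fixed, and Schwarz's criterion omits it. On a growing network it can be as large as the term in $\log N$, or larger, and it must then be kept.

\section{Discussion}\label{sec:disc}

The full likelihood of a max-stable distribution is hard to evaluate, but its dependence on the exponent measure is simple. Within a ball of absolute radius in the information norm, it is linear up to a quadratic error. This determines Hellinger distances up to absolute constants, gives a dichotomy for max-mixtures of processes, and justifies Bayesian inference for affine models on networks of any size. None of the general proofs uses the sum over partitions.

The results have four limitations. First, the margins are Fr\'echet of index one, so unknown location and shape parameters are not covered. Second, Theorem~\ref{thm:bvm} concerns affine families. The dependence parameters of the logistic, extremal-$t$ and Brown--Resnick models enter non-linearly. Theorems~\ref{thm:lin}--\ref{thm:cens} apply to these models, but we have not verified \eqref{eq:curv} for them in growing dimension. Third, the true parameter must be interior. At a boundary such as independence the model can be non-regular \citep{tawn88}, although Theorem~\ref{thm:hell} remains valid there. Fourth, our bounds are statistical, and they say nothing about the running time of the samplers used to compute the posterior.

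\appendix

\section{Proofs postponed from Section~\ref{sec:examples}}\label{app:proofs}

\subsection{Proof from Subsection~\ref{subsec:mix}}

\begin{proof}[Proof of Prop.~\ref{prop:mix}]
Put $b=\kappa_{x,x'}(\theta_0)\in[1,2]$ and $\dot b=v^\top\nabla\kappa_{x,x'}$. Under the map $z\mapsto z(x)\vee z(x')$, the measures $P_{\Lambda_{\theta_0}}$ and $\dot P_{\Lambda_{\theta_0},\Delta_v}$ have images with distribution functions $e^{-b/w}$ and $-(\dot b/w)e^{-b/w}$. The density of the second image with respect to the first is $(\dot b/b)(1-b/w)$. Its norm is $|\dot b|/b\ge|\dot b|/2$, because $b/w$ is standard exponential. Contraction gives the inequality.

If the coefficients on a fixed finite set of sites identify $\theta$, their gradients span $\R^p$. Hence $\lambda_{\min}(I_N)$ is bounded away from zero.
\end{proof}

\subsection{Proof from Subsection~\ref{subsec:logistic}}

\begin{proof}[Proof of Prop.~\ref{prop:log}]
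With $\nu=\Lambda^c/\kappa$ we have $\|\Delta^c\|_\nu^2=\kappa^2I_{\rm exc}(\Delta)$. By \eqref{eq:cp}, $\nu\le eP^c_{1/\kappa}$. Hence $J(\Delta)^2\le e\kappa^2I_{\rm exc}(\Delta)$, and Theorem~\ref{thm:cens} gives the first claim. For the second, it suffices by the same theorem to show that $P^c_{1/\kappa}\le C_\alpha\nu$ outside the point $\one$, which carries no mass of $\Delta^c$.

Let $b_n=\alpha\prod_{j=1}^{n-1}(j-\alpha)/n!$ for $n\ge1$. These are the Taylor coefficients of $1-(1-s)^\alpha$. They sum to one, and $b_nn^{1+\alpha}$ is bounded above and below by positive constants depending on $\alpha$. Differentiating $V=V_\Lambda$ gives
\[
 \omega(B,z)=|B|!\,b_{|B|}\,V(z)\prod_{i\in B}q_i(z),\qquad q_i(z)=\frac{z_i^{-1-1/\alpha}}{\alpha\sum_jz_j^{-1/\alpha}} .
\]
Consider the face where $z_i>1$ for $i\in B$ and $z_i=1$ otherwise. Put $n=|B|$ and $u=V(z)/\kappa\le1$. On this face $\nu$ has density $\omega(B,z)/\kappa$, and the density of $P^c_{1/\kappa}$ is the denominator in \eqref{eq:J}. Grouping partitions by their number $j$ of blocks, we find
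\[
 \frac{\dd P^c_{1/\kappa}}{\dd\nu}(z)=e^{-u}\sum_{j=1}^n\frac{u^{j-1}}{j!}\,\frac{b_n^{(j)}}{b_n},\qquad b^{(j)}_n=\sum_{n_1+\dots+n_j=n}b_{n_1}\cdots b_{n_j}.
\]
In each term of $b_n^{(j)}$, one index is at least $n/j$. Summing over the other indices gives $b_n^{(j)}\le j\max_{m\ge n/j}b_m\le C_\alpha j^{2+\alpha}b_n$. The density is therefore at most $C_\alpha\sum_{j\ge1}j^{2+\alpha}/j!$, which does not depend on $k$, $B$ or $z$.
\end{proof}

\subsection{Proof from Subsection~\ref{subsec:compact}}

\begin{proof}[Proof of Prop.~\ref{prop:compact}]
Take $Z^0$ and $Z^1$ independent. By \eqref{eq:hellJ}, it suffices to bound $\kappa$ and $\rho$ uniformly in the sites for the sample-continuous process $Z=(Z^0\vee Z^1)/2$.

Since $\sup Z$ is finite, there is $w$ with $\mathbb P(\sup Z\le w)\ge1/2$. At every finite set of sites, this gives $e^{-\kappa/w}\ge1/2$, so $\kappa\le w\log2$.

By continuity, every point has a neighborhood on which the infimum of $Z$ is positive with positive probability. Finitely many of these, say $m$, cover the domain. The maximum of $m$ independent copies of $Z$ has the law of $mZ$. Hence $\beta=\mathbb P(\inf Z\le\varepsilon)<1$ for some $\varepsilon>0$. Using max-stability again, $\mathbb P(\inf Z\le\varepsilon/n)\le\beta^n$ for all $n\ge1$. Thus $\rho^2\le\E(\inf Z)^{-2}<\infty$.
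\end{proof}

\begin{thebibliography}{99}

\bibitem[Devroye et~al.(2018)]{DMR18}
L.~Devroye, A.~Mehrabian and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

\bibitem[Dombry et~al.(2013)]{DEMR13}
C.~Dombry, F.~\'Eyi-Minko and M.~Ribatet. Conditional simulation of max-stable processes. \emph{Biometrika}, 100:111--124, 2013.

\bibitem[Dombry et~al.(2017a)]{DEO17a}
C.~Dombry, S.~Engelke and M.~Oesting. Bayesian inference for multivariate extreme value distributions. \emph{Electron. J. Stat.}, 11:4813--4844, 2017a. arXiv:1611.05602.

\bibitem[Dombry et~al.(2017b)]{DEO17b}
C.~Dombry, S.~Engelke and M.~Oesting. Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. arXiv:1612.05178, 2017b.

\bibitem[Feldman(1958)]{fel58}
J.~Feldman. Equivalence and perpendicularity of Gaussian processes. \emph{Pacific J. Math.}, 8:699--708, 1958.

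\bibitem[Ghosal and van~der Vaart(2017)]{GvdV17}
S.~Ghosal and A.~van~der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem[H\'ajek(1958)]{haj58}
J.~H\'ajek. On a property of normal distributions of any stochastic process. \emph{Czechoslovak Math. J.}, 8:610--618, 1958.

\bibitem[Hashorva(2025)]{has2025}
E.~Hashorva. Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094, 2025.

\bibitem[Huser et~al.(2016)]{HDG16}
R.~Huser, A.~C. Davison and M.~G. Genton. Likelihood estimators for multivariate extremes. \emph{Extremes}, 19:79--103, 2016.

\bibitem[Huser et~al.(2019)]{HDRG19}
R.~Huser, C.~Dombry, M.~Ribatet and M.~G. Genton. Full likelihood inference for max-stable data. \emph{Stat}, 8:e218, 2019.

\bibitem[Last(2014)]{last14}
G.~Last. Perturbation analysis of Poisson processes. \emph{Bernoulli}, 20:486--513, 2014.

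\bibitem[Last and Penrose(2017)]{LP17}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Liese(1975)]{liese75}
F.~Liese. Eine informationstheoretische Bedingung f\"ur die \"Aquivalenz unbegrenzt teilbarer Punktprozesse. \emph{Math. Nachr.}, 70:183--196, 1975.

\bibitem[Lindvall(1992)]{lind92}
T.~Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem[Molchanov and Zuyev(2000)]{MZ00}
I.~Molchanov and S.~Zuyev. Variational analysis of functionals of Poisson processes. \emph{Math. Oper. Res.}, 25:485--508, 2000.

\bibitem[Padoan et~al.(2010)]{PRS10}
S.~A. Padoan, M.~Ribatet and S.~A. Sisson. Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.}, 105:263--277, 2010.

\bibitem[Padoan and Rizzelli(2022)]{PR22}
S.~A. Padoan and S.~Rizzelli. Consistency of Bayesian inference for multivariate max-stable distributions. \emph{Ann. Statist.}, 50:1490--1518, 2022.

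\bibitem[Pazy(1983)]{pazy83}
A.~Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem[Resnick(1987)]{res87}
S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[Stam(1959)]{stam59}
A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2:101--112, 1959.

\bibitem[Stephenson and Tawn(2005)]{ST05}
A.~Stephenson and J.~Tawn. Exploiting occurrence times in likelihood inference for componentwise maxima. \emph{Biometrika}, 92:213--227, 2005.

\bibitem[Tawn(1988)]{tawn88}
J.~A. Tawn. Bivariate extreme value theory: models and estimation. \emph{Biometrika}, 75:397--415, 1988.

\bibitem[Thibaud et~al.(2016)]{thi2016}
E.~Thibaud, J.~Aalto, D.~S. Cooley, A.~C. Davison and J.~Heikkinen. Bayesian inference for the Brown--Resnick process, with an application to extreme low temperatures. \emph{Ann. Appl. Stat.}, 10:2303--2324, 2016.

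\end{thebibliography}

\end{document}
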